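# It Is Competition, Not Normality, That Keeps Interweaving Safe: Sharp Bounds for Monotone Models and Their Mixtures

Claude

*Autonomous unpublished manuscript*

Why is interweaving fast whenever its working parameter lies between two regression slopes? Xu, Meng, and Yu found that in this "safe zone" the convergence rate is at most 1/8 for a bivariate normal posterior, and at most $(1+g)^3/8$ for a normal/independent one, where $g$ is a squared maximal correlation with the mixing variable. We show that stochastic monotonicity is enough. The bound $(1+g)^3/8$ holds for every mixture of models in which the parameter and the two augmentations are, respectively, functions of three pairwise negatively regression dependent scalars. In this class it is best possible for every $g$. In particular, the bound 1/8 holds for location models with a scalar parameter, one scalar latent variable, and any log-concave prior, latent density, and likelihood. For the normal/independent class itself, we lower the bound to $\max\{1/8,\ g(1+g)^2/4\}$. This value is attained for each $g<1/3$, and it is within 1/27 of the worst rate in the safe zone for every mixing distribution. For the same class, with $g<1$, we prove that the phase transition previously seen in an upper bound occurs in the true rate.

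**Key Words:** Ancillarity-sufficiency interweaving strategy (ASIS); Log-concavity; Maximal correlation; Numerical radius; Phase transition; PX-DA; Stochastic monotonicity.

## 1. INTERWEAVING AND ITS SAFE ZONE

### 1.1 THREE LINKS AND ONE OPERATOR

Let $\theta$ be a parameter, and let $Y$ and $\tilde Y$ be two data augmentations (DA). All distributions below are posterior distributions on standard Borel spaces, with the observed data suppressed. The interweaving strategy of Yu and Meng (2011) runs the cycle
$$\theta^{(t)}\to Y\to\tilde Y\to\theta^{(t+1)},$$
drawing each variable conditionally on the preceding one.

Write $(X_1,X_2,X_3)=(\theta,Y,\tilde Y)$. Let $H_i$ be the space of complex, square-integrable, mean-zero functions of $X_i$, and let $P_i=E[\,\cdot\mid X_i]$. The transition operator of the $\theta$-chain is $K=P_1P_2P_3$, acting on $H_1$. The convergence rate $r_{1\&2}$ is its spectral radius. We write $\mathcal R$ for maximal correlation, taken to be zero if either argument is constant.

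The chain need not be reversible, so we work with the numerical radius
$$w(K)=\sup\{|\langle Kh,h\rangle|:\|h\|=1\}.$$
Every bounded operator $T$ on a complex Hilbert space satisfies $\|T\|\le 2w(T)$ and Berger's power inequality $w(T^t)\le w(T)^t$ (see Pearcy 1966). Hence $w(K)\le\beta$ implies, for the stationary chain, every $t\ge1$, and every nonconstant real square-integrable $h$,
$$r_{1\&2}\le\beta,\qquad |\mathrm{corr}\{h(\theta^{(0)}),h(\theta^{(t)})\}|\le\beta^t,\qquad \mathcal R(\theta^{(0)},\theta^{(t)})\le2\beta^t. \tag{1.1}$$

### 1.2 WHAT NORMALITY HAS DELIVERED

Yu and Meng (2011) proved that
$$r_{1\&2}\le\mathcal R(\theta,Y)\,\mathcal R(Y,\tilde Y)\,\mathcal R(\tilde Y,\theta). \tag{1.2}$$
Xu, Meng, and Yu (2013) applied this to the normal/independent model
$$(\theta,Y)=(Z_1,Z_2)/W,\qquad \tilde Y=Y-c\theta. \tag{1.3}$$
Here $(Z_1,Z_2)$ is standard bivariate normal with correlation $r\in[0,1)$, and $W\neq0$ is independent of it. The choices $c=r$ and $c=r^{-1}$ give their direct and indirect residual augmentations. In the *safe zone* $r\le c\le r^{-1}$, they showed that
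$$r_{1\&2}\le\tfrac18(1+g)^3,\qquad g=\mathcal R^2(\theta,W). \tag{1.4}$$

Their argument reads three normal correlations as the cosines of one triangle. They pointed out that this device is unavailable in general, because a variable may need different transformations to attain its maximal correlations with its two neighbors. They left open the existence of a safe zone without marginal or conditional normality. They also asked for a direct demonstration that the true rate under (1.3) has the phase transition they found in the normal case.

We know of no later improvement of (1.4). For Gibbs samplers with a single parameterization, Papaspiliopoulos and Roberts (2008) gave qualitative results for non-Gaussian hierarchical models, and Zanella and Roberts (2021) gave exact Gaussian rates. Ascolani, Lavenant, and Zanella (2024) obtained bounds under log-concavity in terms of a condition number.

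Our method is closer to work on monotone chains. Diaconis, Khare, and Saloff-Coste (2010) and Caputo, Labbé, and Lacoin (2022) combined monotonicity with an explicit eigenfunction. Salez (2023) showed that increasing functions determine the spectral gap of any finite monotone chain. We also borrow the idea that the numerical radius of a nonnegative matrix is the top eigenvalue of its symmetric part (Goldberg, Tadmor, and Zwas 1975). The one-sided bound $-1/8$ for the real part of a cyclic product of inner products of three unit vectors is well known (e.g., Zhang, Xie, and Li 2024). Monotonicity is what lets us turn a one-sided bound of this kind into a convergence rate.

Section 2 removes normality from (1.4) and shows that its constant is exactly right for the resulting larger class. Section 3 shows that the constant is not right for (1.3), improves it, and proves the phase transition. Section 4 states what remains open. The proofs are in the appendices.

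## 2. A SAFE ZONE WITHOUT NORMALITY

### 2.1 COMPETING TRIPLES AND THEIR MIXTURES

In the normal model, the safe zone is the set of $c$ for which $\theta$, $-Y$, and $\tilde Y$ have pairwise nonpositive correlations. We replace nonpositive correlation by the negative regression dependence of Lehmann (1966).

Call a triple $(U_1,U_2,U_3)$ of real random variables *competing* if, for all $i\ne j$ and all bounded nondecreasing $h$, the regression $E[h(U_j)\mid U_i]$ is almost surely a nonincreasing function of $U_i$. No moments, densities, or symmetry are required.

**Theorem 1.** *Suppose that there are a random element $W$ and real random variables $U_1,U_2,U_3$ such that*

*(i) conditionally on $W$, the triple $(U_1,U_2,U_3)$ is almost surely competing;*

*(ii) each $X_i$ is a measurable function of $(W,U_i)$.*

*Put $g_i=\mathcal R^2(X_i,W)$. Then*
$$r_{1\&2}\le w(K)\le\tfrac18(1+g_1)(1+g_2)(1+g_3). \tag{2.1}$$
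*For every $g\in[0,1]$, the supremum of $r_{1\&2}$ over such models with $\max_i g_i\le g$ equals $(1+g)^3/8$. This remains so if $\theta$ and $Y$ are required to be scalar, with $\tilde Y=Y-\theta$.*

The variable $W$ is only a device for the analysis, and the sampler never draws it. It may change the location, scale, shape, and dependence of the triple in any way that preserves (i). When $W$ is constant, the bound is 1/8.

Theorem 1 cannot be deduced from (1.2). Appendix A gives competing triples whose three maximal correlations are all arbitrarily close to 1, although the rate is at most 1/8.

### 2.2 LOG-CONCAVE FACTORS AND LOCAL REGRESSION SLOPES

Competition can often be read off the posterior density.

**Corollary 1.** *Let $\theta$ and $Y$ be scalar, and let $\tilde Y=Y-c\theta$ with $c>0$. Suppose that their proper posterior density $\pi$ satisfies one of the following conditions:*

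*(a) $\pi(\theta,y)\propto p(\theta)f(y-c\theta)L(y)$, where $p,f,L$ are nonnegative log-concave functions;*

*(b) $\pi=e^{-V}$, where $V\in C^2(\mathbb R^2)$ and $0\le -V_{\theta y}\le\min\{cV_{yy},\,c^{-1}V_{\theta\theta}\}$ everywhere.*

*Then $(c\theta,-Y,\tilde Y)$ is competing, and (1.1) holds with $\beta=1/8$.*

Condition (b) puts $c$ between the two local regression slopes $-V_{\theta y}/V_{yy}$ and $-V_{\theta\theta}/V_{\theta y}$. For a normal posterior it is exactly $r\le c\le r^{-1}$. Applying it given $W$ shows that (1.4) is a special case of (2.1).

Condition (a) describes ASIS for a location model with prior $p$, latent density $f$, and likelihood $L$. The three factors may be unrelated, skewed, truncated, or nonsmooth, and no condition number enters. Whatever the data, every integrated autocorrelation time is at most $1+2\sum_{t\ge1}8^{-t}=9/7$.

The constant is attained for every log-concave shape. If $c=1$ and $p(u)=f(u)=L(-u)$, then $(\theta,-Y,\tilde Y)$ is exchangeable with sum zero. Thus $E[U_j\mid U_i]=-U_i/2$, and the lag-$t$ autocorrelation of $\theta$ is exactly $(-1/8)^t$.

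A suitable choice of $W$ gives a perturbation bound in the spirit of Holley and Stroock (1987), which allows multimodal posteriors.

**Corollary 2.** *Let $\tilde Y=Y-c\theta$ and $\pi=e^{\psi}\pi_0$, where $\pi_0$ satisfies the assumptions of Corollary 1 for this $c$ and $\sup\psi-\inf\psi\le D<\infty$. Then $w(K)\le(1-e^{-D}/2)^3$.*

### 2.3 MANY LATENT VARIABLES

Now let $\theta$ be scalar and $Y\in\mathbb R^n$. Fix a nonzero $x\in\mathbb R^n$, and consider a proper posterior
$$\pi(\theta,y)\propto p(\theta)f(y-x\theta)L(y),\qquad \tilde Y=Y-x\theta. \tag{2.2}$$
Put $\hat\theta=x^\top Y/x^\top x$, and let $W=Y-x\hat\theta$ be the least squares residual.

The Haar parameter-expanded DA (PX-DA) algorithm for translations along $x$ (Liu and Wu 1999; Hobert and Marchev 2008) draws $Y$ given $\theta$ and then redraws $(\hat\theta,\theta)$ given $W$. Its rate is therefore $r_{\rm PX}=\mathcal R^2(\theta,W)$. Yu and Meng (2011) identified ASIS with this algorithm under an invariance condition on the prior, which holds when $p$ is flat. For other log-concave priors, little is lost.

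**Corollary 3.** *If $p$, $f$, and $L$ in (2.2) are log-concave, then for every $n$,*
$$r_{1\&2}\le w(K)\le\tfrac18+\tfrac78\,r_{\rm PX}.$$

Thus ASIS keeps at least 7/8 of the spectral gap of this PX-DA algorithm. The exchangeable example above, with $n=1$, shows that 7/8 cannot be increased. Probit regression with one coefficient and any log-concave prior is covered whenever its posterior is proper.

## 3. THE NORMAL/INDEPENDENT CLASS AND ITS PHASE TRANSITION

### 3.1 A SMALLER BOUND

We return to (1.3). Put $s=(1+c^2-2cr)^{1/2}$ and
$$\rho_1=r,\qquad\rho_2=|1-cr|/s,\qquad\rho_3=|c-r|/s.$$
Under normality the rate is $\rho_1\rho_2\rho_3$. The mixing variable cannot make odd functions of $\theta$ converge more slowly than this. It does affect even functions, but these feel the correlations only through their squares.

**Theorem 2.** *Assume (1.3), with any distribution of $W$, and let $g=\mathcal R^2(\theta,W)$.*

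*(a) For all $r\in[0,1)$ and all real $c$,*
$$r_{1\&2}\le\|K\|\le\max\Big\{\rho_1\rho_2\rho_3,\ \prod_{i=1}^3[g+(1-g)\rho_i^2]\Big\}. \tag{3.1}$$

*(b) In the safe zone,*
$$r_{1\&2}\le\|K\|\le B(g):=\max\Big\{\frac18,\ \frac{g(1+g)^2}{4}\Big\}. \tag{3.2}$$

*(c) Let $M$ be the supremum of $r_{1\&2}$ over all $(r,c)$ in the safe zone, for the given distribution of $W$. Then $M\ge\max\{1/8,g^2\}$.*

*(d) For the $t$ model with $v>4$ degrees of freedom, $g=1/(v-1)$, and the rate equals $B(g)$ at some point of the safe zone.*

The bound $B(g)$ is strictly smaller than $(1+g)^3/8$ for every $0<g<1$. By (d) and the normal case, it is the best possible bound in terms of $g$ for $0\le g<1/3$. By (c), every mixing distribution satisfies
$$0\le B(g)-M\le g(1-g)^2/4\le1/27.$$

Let $g_*\approx0.297$ solve $g(1+g)^2=1/2$. Then $M$ is exactly 1/8 for every mixing distribution with $g\le g_*$, and (d) shows that $g_*$ cannot be increased. This includes all $t$ models with $v\ge4.37$. At $v=5$, for example, (1.4) gives 0.244, whereas the worst rate is 0.125.

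### 3.2 THE TRUE RATE JUMPS

A phase transition requires lower bounds as well as upper bounds. The following result needs no moment assumption.

**Theorem 3.** *Assume (1.3), and fix $c$ and the distribution of $W$. Then*
$$\lim_{r\uparrow1}r_{1\&2}=\begin{cases}g^2,&c=1,\\ 1,&c\ne1.\end{cases} \tag{3.3}$$
*Moreover, if $g<1/2$, then $r_{1\&2}=\rho_1\rho_2\rho_3$ whenever $\min_i\rho_i\ge g/(1-g)$.*

So whenever $g<1$, the limiting rate is discontinuous at $c=1$, and the ASIS choice $c=1$ is the only fixed working parameter whose rate stays away from 1 uniformly in $r$. When $g<1/2$ and $c\ne1$, the rate for $r$ near 1 coincides with the normal one.

## 4. LIMITATIONS AND OPEN QUESTIONS

We have not determined the best bound in terms of $g$ for the normal/independent class when $1/3\le g<1$. Theorem 2 locates it only to within $g(1-g)^2/4$. It would be interesting to know whether the $t$ distributions remain least favorable there. Likewise, sharpness in Theorem 1 concerns a common upper bound on the three $g_i$; for unequal values, (2.1) need not be optimal.

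Our argument needs a total order once $W$ is given. Corollary 3 accommodates many latent variables, but it leaves $r_{\rm PX}$ to be bounded by other means, and its parameter is scalar. A comparable safe zone for a vector parameter remains to be found.

## APPENDIX A: PROOF OF THEOREM 1

Indices are taken modulo 3. For complex variables, $\mathrm{cov}(a,b)=E[(a-Ea)\overline{(b-Eb)}]$.

**Lemma A.1.** *Let $S$ be a bounded operator on a complex Hilbert space $H$. Let $C\subset H$ have dense linear span, with $SC\subset C$, $S^*C\subset C$, and $\langle F,G\rangle\ge0$ for all $F,G\in C$. If $b>0$ and $\mathrm{Re}\langle SF,F\rangle\le b\|F\|^2$ for all $F\in H$, then $w(S)\le b$.*

*Proof.* For $|z|=1$, let $A_z=(zS+\bar zS^*)/2$, a self-adjoint operator. Fix $F\in C$. Every product $Q$ of factors $S$ and $S^*$ satisfies $\langle QF,F\rangle\ge0$. Expanding the power therefore gives
$$|\langle A_z^mF,F\rangle|\le\langle A_1^mF,F\rangle,\qquad m\ge1. \tag{A.1}$$

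The spectral measure of $A_1$ at $F$ is supported in $(-\infty,b]$, and its odd moments are nonnegative by (A.1). It has no mass below $-b$, since such mass would make all sufficiently high odd moments negative. The right side of (A.1) is thus at most $b^m\|F\|^2$.

Taking $m$ even and large shows that the spectral measure of $A_z$ at $F$ is supported in $[-b,b]$. The spectral projection of $A_z$ for the complement of this interval vanishes on $C$, and hence on $H$. So $\|A_z\|\le b$. Finally, $|\langle SF,F\rangle|=\max_{|z|=1}\langle A_zF,F\rangle$ for every $F\in H$. ∎

**Lemma A.2.** *If $(U_1,U_2,U_3)$ is competing and $f_i$ is a complex square-integrable function of $U_i$, then*
$$\Big|\sum_i\mathrm{cov}(f_{i+1},f_i)\Big|\le\frac12\sum_i\mathrm{var}(f_i).$$

*Proof.* Let $H$ consist of the triples $F=(f_1,f_2,f_3)$ of such functions with mean zero, with $\|F\|^2=\sum_i\|f_i\|^2$. Define
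$$(SF)_i=-E[f_{i+1}\mid U_i],\qquad\text{so that}\qquad(S^*F)_i=-E[f_{i-1}\mid U_i].$$
Let $C$ consist of the triples in $H$ whose entries are real, bounded, and nondecreasing.

Competition says that $S$ and $S^*$ preserve $C$. Two nondecreasing functions of one real variable have nonnegative covariance, so inner products within $C$ are nonnegative. Centered indicators of half-lines show that $C$ has dense span. Also,
$$\mathrm{Re}\langle SF,F\rangle=\tfrac12\|F\|^2-\tfrac12E|f_1+f_2+f_3|^2\le\tfrac12\|F\|^2.$$
Lemma A.1 gives $w(S)\le1/2$, which is the assertion. ∎

**The upper bound.** Take $f_i\in H_i$ and put $m_i=E[f_i\mid W]$, so that $\|m_i\|^2\le g_i\|f_i\|^2$. Given $W$, each $f_i$ is a function of $U_i$. The conditional covariance decomposition and Lemma A.2 give
$$\begin{aligned}\Big|\sum_i\langle f_{i+1},f_i\rangle\Big|&\le\frac12\sum_iE\,\mathrm{var}(f_i\mid W)+\sum_i\|m_{i+1}\|\,\|m_i\|\\&\le\frac12\sum_i\big(\|f_i\|^2+\|m_i\|^2\big)\le\sum_id_i\|f_i\|^2,\end{aligned} \tag{A.2}$$
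where $d_i=(1+g_i)/2$.

Define $T$ on $H_1\oplus H_2\oplus H_3$ by $(TF)_i=(d_id_{i+1})^{-1/2}P_if_{i+1}$. Applying (A.2) to the functions $f_i/\sqrt{d_i}$ shows that $w(T)\le1$. By the power inequality, $w(T^3)\le1$. Since
$$T^3(h,0,0)=\big(Kh/(d_1d_2d_3),\,0,\,0\big),$$
we obtain $w(K)\le d_1d_2d_3$, which is (2.1).

**A family of competing triples.** For small $a,b>0$, let $N=(N_1,N_2,N_3)$ equal each cyclic shift of $(1,-1,0)$ with probability $a$, the negative of each such shift with probability $b$, and zero otherwise. Fix $i\ne j$.

- Given $N_i=1$, we have $N_j\le0$, and $N_j=-1$ with probability at least $\min(a,b)/(a+b)$.
- Given $N_i=-1$, we have $N_j\ge0$, and $N_j=1$ with probability at least $\min(a,b)/(a+b)$.
- Given $N_i=0$, each of $N_j=\pm1$ has probability at most $\max(a,b)/(1-2a-2b)$.

So $N$ is competing whenever $\min(a,b)/(a+b)\ge\max(a,b)/(1-2a-2b)$.

This condition holds for $b=a^{3/2}$ and small $a$. As $a\to0$, the correlation between the indicators of $\{N_i=1\}$ and $\{N_{i+1}=-1\}$ then tends to 1. This proves the remark about (1.2) in Section 2.1.

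**Sharpness.** For $g=0$, use the exchangeable example in Section 2.2. For $g\in(0,1]$, fix a small $\epsilon\in(0,g)$ and put $\gamma=g-\epsilon$. Take three independent objects:

- the competing triple $N$ with $a=b=\epsilon/4$, for which $P(N_i\neq0)=\epsilon$;
- an exchangeable normal triple $G$ with standard normal marginals and sum zero;
- a Bernoulli variable $I$ whose mean $\lambda$ satisfies $\lambda/[\lambda+(1-\lambda)\epsilon]=\gamma$.

Set $U=G$ if $I=1$, and $U=|G_1|N$ if $I=0$. Put $W=(I,G)$ and $(\theta,Y,\tilde Y)=(U_1,-U_2,U_3)$. Then $\tilde Y=Y-\theta$, and (i) and (ii) hold, because a constant triple is competing. Given $U_i\ne0$ and either value of $I$, the variable $U_i$ is standard normal.

To bound $g_i$, consider a square-integrable $h(U_i)$. Subtract a constant so that $h(0)=0$, and put $m=E|h(G_i)|^2$. Then
$$\mathrm{var}\,h(U_i)\le[\lambda+(1-\lambda)\epsilon]\,m.$$
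Given $W$ with $I=0$, the variable $h(U_i)$ vanishes outside an event of probability $\epsilon$. The Cauchy–Schwarz inequality gives
$$E\,\mathrm{var}\{h(U_i)\mid W\}\ge(1-\epsilon)(1-\lambda)\epsilon\,m.$$
Hence $1-g_i\ge(1-\epsilon)(1-\gamma)\ge1-g$.

For $j\ne i$, the probability $P(U_j\ne0\mid U_i)$ equals $(1+\gamma)/2$ when $U_i\ne0$, and $\epsilon/[2(1-\epsilon)]$ when $U_i=0$. The centered indicator of $\{\theta\ne0\}$ is therefore an eigenfunction of $K$ with eigenvalue
$$\Big[\frac{1+\gamma}{2}-\frac{\epsilon}{2(1-\epsilon)}\Big]^3.$$
This tends to $(1+g)^3/8$ as $\epsilon\to0$. ∎

## APPENDIX B: PROOFS OF THE COROLLARIES

**Corollary 1.** Put $U=(c\theta,-Y,\tilde Y)$, whose coordinates sum to zero. It suffices to show that the density $q$ of each pair $(U_i,U_j)$ satisfies
$$q(u,v)q(u',v')\le q(u,v')q(u',v)\qquad(u<u',\ v<v'). \tag{B.1}$$
Indeed, integrating over $v\le a<v'$ gives $P(U_j>a\mid U_i=u')\le P(U_j>a\mid U_i=u)$ wherever the marginal density is finite and positive. Condition (B.1) is symmetric in the two coordinates, so the triple is then competing, and Theorem 1 applies with constant $W$.

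Under (a), $q(u,v)\propto q_i(u)q_j(v)q_k(-u-v)$ with log-concave factors. The first two factors contribute equally to both sides of (B.1). The inequality for the third follows from log-concavity, because $u+v'$ and $u'+v$ lie between $u+v$ and $u'+v'$ and have the same sum. This is the classical monotonicity argument of Efron (1965).

Under (b), the mixed derivatives of $-\log q$ for the pairs $(U_1,U_2)$, $(U_1,U_3)$, and $(U_2,U_3)$ are, respectively,
$$-V_{\theta y}/c,\qquad V_{yy}+V_{\theta y}/c,\qquad V_{\theta\theta}/c^2+V_{\theta y}/c.$$
All three are nonnegative. Integrating over a rectangle gives (B.1). ∎

**Corollary 2.** Given $(\theta,Y)$, let $W$ be a special symbol $*$ with probability $\exp\{\inf\psi-\psi(\theta,Y)\}\ge e^{-D}$, and otherwise let $W=(\theta,Y)$. Given $W=*$, the density is $\pi_0$. Given any other value, the triple is constant. So Theorem 1 applies.

For $h\in H_i$, put $m=E[h\mid W=*]$. Then
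$$E\,\mathrm{var}(h\mid W)\ge E\big[|h-m|^2\,1\{W=*\}\big]\ge e^{-D}\,\mathrm{var}(h).$$
Thus $g_i\le1-e^{-D}$, and (2.1) gives the result. ∎

**Corollary 3.** Put $U=(\theta,-\hat\theta,\hat\theta-\theta)$. Given $W$, its density on the plane $u_1+u_2+u_3=0$ is proportional to
$$p(u_1)\,L(W-xu_2)\,f(W+xu_3).$$
The three factors are log-concave. By Corollary 1 and Theorem 1, the interweaving operator $K_W$ of this conditional distribution has $w(K_W)\le1/8$.

Since $W$ is orthogonal to $x$, observing $Y$ is equivalent to observing $(W,U_2)$, and observing $\tilde Y$ is equivalent to observing $(W,U_3)$. For $h\in H_1$, put $m=E[h\mid W]$. Writing $\langle\cdot,\cdot\rangle_W$ for the conditional inner product, we get
$$\langle Kh,h\rangle=\langle P_3h,P_2h\rangle=\|m\|^2+E\langle K_W(h-m),h-m\rangle_W.$$
The modulus is at most $\|m\|^2+(\|h\|^2-\|m\|^2)/8$, and $\|m\|^2\le r_{\rm PX}\|h\|^2$. ∎

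## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

### C.1 ODD AND EVEN FUNCTIONS

Let $(Z,Z')$ be standard bivariate normal with correlation $\rho$, independent of $W$, and let $\mu$ be the law of $Z/W$. On the mean-zero subspace of $L^2(\mu)$, define the self-adjoint operator
$$T_\rho h(x)=E[h(Z'/W)\mid Z/W=x].$$
Each of $\theta$, $Y$, and $\tilde Y/s$ has law $\mu$, and
$$K=T_r\,T_{(1-cr)/s}\,T_{(r-c)/s}. \tag{C.1}$$

We apply the Hermite expansion of the bivariate normal (Lancaster 1957) conditionally on $W$. The orthonormal Hermite polynomials $\phi_k$ satisfy $E[\phi_k(Z')\mid Z]=\rho^k\phi_k(Z)$. Writing $h(z/W)=\sum_k a_k(W)\phi_k(z)$, we have
$$\|h\|^2=\sum_{k\ge0}E|a_k|^2,\qquad\langle T_\rho h,h\rangle=\sum_{k\ge0}\rho^kE|a_k|^2. \tag{C.2}$$
Since $a_0=E[h(\theta)\mid W]$, we also have $\|T_0\|=g$.

Each $T_\rho$ preserves the orthogonal subspaces of odd and even functions. On the odd subspace, only odd $k$ occur in (C.2), so $T_{-\rho}=-T_\rho$ and the norm is at most $|\rho|$. On the even subspace, $T_{-\rho}=T_\rho$ and
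$$0\le\langle T_\rho h,h\rangle\le E|a_0|^2+\rho^2(\|h\|^2-E|a_0|^2)\le[g+(1-g)\rho^2]\|h\|^2.$$
Together with (C.1), this proves Theorem 2(a).

### C.2 MAXIMIZING OVER THE SAFE ZONE

In the safe zone, $Z_1$, $-Z_2$, and $(Z_2-cZ_1)/s$ have pairwise correlations $-\rho_1,-\rho_2,-\rho_3$. Their correlation matrix is singular. With $q=\rho_1\rho_2\rho_3$, this says that $\sum_i\rho_i^2+2q=1$. The arithmetic-geometric mean inequality gives $3q^{2/3}+2q\le1$, so $q\le1/8$.

Let $e_1,e_2,e_3$ be the elementary symmetric functions of the $\rho_i^2$. Then $e_1=1-2q\ge3/4$ and $e_3=q^2$. Schur's inequality $4e_1e_2\le e_1^3+9e_3$, valid for any three nonnegative numbers, gives
$$e_2\le\tfrac14(1-2q)^2+3q^2=\tfrac14-q+4q^2.$$
With $k=1-g$, it follows that
$$\prod_i(g+k\rho_i^2)\le Q(q):=g^3+g^2k(1-2q)+gk^2\big(\tfrac14-q+4q^2\big)+k^3q^2.$$

The function $Q$ is convex, so its maximum on $[0,1/8]$ is one of
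$$Q(0)=g(1+g)^2/4,\qquad Q(1/8)=[(1+3g)/4]^3.$$
If $g\le1/3$, then $Q(1/8)\le1/8$. If $g\ge1/3$, then $k\le2g$, and
$$Q(0)-Q(1/8)=k(16g^2+4gk-k^2)/64\ge0.$$
This proves Theorem 2(b).

### C.3 THE LIMIT AT $c=1$

Here $\rho_2=\rho_3=\eta:=\sqrt{(1-r)/2}$, so (3.1) gives $\limsup_{r\uparrow1}r_{1\&2}\le g^2$.

On the even subspace, $K=T_rT_\eta^2$ has the same spectral radius as the self-adjoint operator $T_\eta T_rT_\eta$. That radius is therefore $\|T_\eta T_rT_\eta\|$. By (C.2), $\|T_\eta-T_0\|\le\eta$, and for each $h$,
$$\|h-T_rh\|^2\le\langle h-T_rh,h\rangle\to0\qquad(r\uparrow1).$$
So $T_\eta T_rT_\eta\to T_0^2$ strongly. Since $T_0$ vanishes on odd functions, $T_0^2$ has norm $g^2$ on the even subspace. The norm is lower semicontinuous under strong convergence, so $\liminf_{r\uparrow1} r_{1\&2}\ge g^2$.

This proves (3.3) for $c=1$. It also gives $M\ge g^2$.

### C.4 THE LINEAR EIGENFUNCTION

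We first show that $g<1/2$ implies $E\theta^2<\infty$. For $a>0$, the survival function $\bar F$ of $\xi=\min(|Z|,a)$ is log-concave with $\bar F(0)=1$. Hence $\bar F(x+y)\le\bar F(x)\bar F(y)$ for $x,y\ge0$. Integrating over $x$ and $y$ gives $E\xi^2/2\le(E\xi)^2$.

Apply this, given $W$, to $h_m=\min(|\theta|,m)$:
$$\tfrac12Eh_m^2\le E\big(E[h_m\mid W]\big)^2\le(Eh_m)^2+gEh_m^2.$$
Choose $b>0$ with $\delta:=P(|\theta|>b)<1/2-g$. Since $Eh_m\le b+\sqrt\delta\,\|h_m\|$, we get
$$\big(\sqrt{1/2-g}-\sqrt\delta\big)\|h_m\|\le b.$$
Letting $m\to\infty$ proves the claim.

For $g<1/2$, the identity function is thus a square-integrable eigenfunction of each $T_\rho$, with eigenvalue $\rho$. Consequently,
$$r_{1\&2}\ge\rho_1\rho_2\rho_3. \tag{C.3}$$
At $(r,c)=(1/2,1)$ this gives $M\ge1/8$. For $g\ge1/2$ we already have $M\ge g^2>1/8$. Theorem 2(c) follows.

Also, $g+(1-g)\rho^2-\rho=(1-\rho)[g-(1-g)\rho]$, which is nonpositive for $g/(1-g)\le\rho\le1$. So (3.1) and (C.3) prove the last assertion of Theorem 3.

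### C.5 THE $t$ MODEL

Let $W^2\sim\chi_v^2/v$ with $v>4$. Given $\theta$, we have $(v+\theta^2)W^2\sim\chi^2_{v+1}$, and so $E[W^{-2}\mid\theta]=(v+\theta^2)/(v-1)$. The square-integrable function $\theta^2-E\theta^2$ is therefore an eigenfunction of $T_\rho$, with eigenvalue
$$\rho^2+(1-\rho^2)/(v-1). \tag{C.4}$$
In particular, $g\ge1/(v-1)$.

The reverse inequality follows from a standard coupling argument (compare Diaconis, Khare, and Saloff-Coste 2010). One step of $T_0$ sends $\theta^2$ to $(v+\theta^2)\zeta$, where $\zeta=Z^2/\chi^2_{v+1}$ has independent numerator and denominator, is independent of $\theta$, and has mean $1/(v-1)$. Thus $T_0$ multiplies Lipschitz constants with respect to $\theta^2$ by at most $1/(v-1)$.

For a mean-zero $h$ that is Lipschitz in $\theta^2$, it follows that $\|T_0^mh\|=O\{(v-1)^{-m}\}$. Such functions are dense in the even subspace. The spectral theorem gives $g=\|T_0\|\le1/(v-1)$.

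At $r=c=2^{-1/2}$ we have $(\rho_1^2,\rho_2^2,\rho_3^2)=(1/2,1/2,0)$, and (C.4) gives $K$ the eigenvalue $g(1+g)^2/4$. At $(r,c)=(1/2,1)$, it has the eigenvalue $-1/8$. In view of (3.2), this proves Theorem 2(d).

### C.6 THE LIMIT AT $c\ne1$

As $r\uparrow1$, all three $\rho_i$ tend to 1, so we may assume that they are positive. On odd functions, $K=\pm T_{\rho_1}T_{\rho_2}T_{\rho_3}$. For $0<\rho<1$, define
$$\ell(\rho)=\exp E\log\tanh\frac{\rho|ZZ'|}{1-\rho^2},$$
where $(Z,Z')$ has correlation $\rho$, and put $\ell(1)=1$. We claim that
$$r_{1\&2}\ge\ell(\rho_1)\ell(\rho_2)\ell(\rho_3). \tag{C.5}$$

Extend the $\rho_j$ periodically, and build a chain with $x_0\sim\mu$ whose $j$th step has operator $T_{\rho_j}$. A step with $\rho_j=1$ is the identity and can be omitted. Otherwise, draw $W_j$ from the law of $W$ given $\theta=x_{j-1}$, and then draw
$$x_j\sim N\big(\rho_jx_{j-1},\,(1-\rho_j^2)/W_j^2\big).$$

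The conditional law of $W_j$ depends only on $|x_{j-1}|$. The normal transition density depends on the signs only through the factor $\exp(\tau_jJ_j)$, where
$$\tau_j=\mathrm{sign}(x_{j-1}x_j),\qquad J_j=\rho_jW_j^2|x_{j-1}x_j|/(1-\rho_j^2).$$
Given all the $|x_j|$ and $W_j$ up to time $3t$, the $\tau_j$ are therefore independent with means $\tanh J_j$. Unconditionally, $(W_jx_{j-1},W_jx_j)$ is standard bivariate normal with correlation $\rho_j$. Jensen's inequality now gives
$$\|K^t\|\ge|\langle K^t\,\mathrm{sign},\mathrm{sign}\rangle|=E\prod_{j=1}^{3t}\tanh J_j\ge[\ell(\rho_1)\ell(\rho_2)\ell(\rho_3)]^t,$$
which proves (C.5).

Finally, $-\log\tanh u\le Cu^{-1/4}$ for all $u>0$ and an absolute constant $C$. By Cauchy–Schwarz, $E|ZZ'|^{-1/4}\le E|Z|^{-1/2}<\infty$. Hence $\ell(\rho)\to1$ as $\rho\uparrow1$. Since $r_{1\&2}\le1$, this completes the proof of Theorem 3. ∎
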